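# Accumulating Evidence Instead of Error: A Dimension-Free Byzantine Error Floor for Decentralized Learning over Sparse Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Guarantees for Byzantine-resilient gossip have an error floor proportional to $\zeta^2$, the trace of the covariance of the honest gradients. A trusted server can replace $\zeta^2$ by the top eigenvalue $\zeta_{\rm op}^2$, which may be about $n$ times smaller, but it inspects all $n$ gradients to do so. We show that a sparse network of unknown topology can achieve this while sending $\tilde{\mathcal O}((d+n)/(1-\lambda))$ words per edge and iteration, where $d$ is the dimension and $1-\lambda$ the honest spectral gap. We assume a fixed minority of attackers who cannot predict future coin tosses and who hold weight at most $\delta\le c(1-\lambda)/\log n$ in each honest neighborhood. For smooth non-convex losses, on an event of high probability, our algorithm `SAF` has floor $\mathcal O(\delta\zeta_{\rm op}^2\log n/(1-\lambda))$. This is optimal up to the logarithm. If the gradient noise has a bounded fourth moment, `SAF` also has linear speedup under attack, with transient time $\tilde{\mathcal O}(n/(1-\lambda)^2)$ when $n\le d$. The main tool is an online filter that accumulates small random sketches over the whole run.

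## 1. Introduction

In decentralized learning, $n$ clients train a model $x\in\mathbb R^d$ by exchanging messages along the edges of a graph. Some clients may be Byzantine and send anything. The $n_h$ honest clients want to minimize the average of their own losses.

Li, Cao and Song (2026) recently asked whether a sparse network can be both fast and resilient. They observed that the dual variables of bias-corrected methods accumulate the errors that attackers inject. Their algorithms `BRED` and `BRED-M` therefore forget the past at a rate $q<1$. Their goals were an optimal error floor, linear speedup and a short transient time. Two gaps remain.

The first concerns the floor, which in their bound is of order $\delta\zeta^2/(1-q)^2$. The familiar lower bound $\Omega(\delta\zeta^2)$ comes from a one-dimensional example. When clients differ in many directions, a server achieves the much smaller floor $\mathcal O(\delta\zeta_{\rm op}^2)$. A client that sees only a few neighbors lacks the data for this, and forwarding every gradient to everyone multiplies the traffic by $n$.

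The second concerns the speedup. The dominant term for `BRED-M` is $(1+\kappa n_h)/\sqrt{n_hK}$ after $K$ rounds, where the robustness coefficient $\kappa$ is at least of order $\delta$. This bound stops improving once $n_h$ exceeds $1/\delta$.

**Key results.** We close both gaps for fixed attackers with $\delta\le c(1-\lambda)/\log n$. Our clients also accumulate, but they accumulate evidence about senders. The covariance of $n$ vectors has the same nonzero eigenvalues as their normalized $n\times n$ Gram matrix, and even a very short random sketch estimates that Gram matrix without bias. A single sketch is noisy, but the sum over many iterations exposes senders who act in concert. Our contributions are as follows.

- **An accumulating filter.** We give an online robust mean estimator with a deterministic regret bound (Lemma 3). It moves $\zeta^2$ from the error floor into a vanishing term.
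- **A dimension-free floor at nearly linear traffic.** Under the condition above, `SAF` has floor $\mathcal O(\delta\zeta_{\rm op}^2\log n/(1-\lambda))$ (Theorem 1). It uses no map of the network, shared randomness or cryptography.
- **Linear speedup under attack.** With bounded fourth moments, the dominant term is $\mathcal O(1/\sqrt{n_hK})$, whatever the shape of the noise covariance (Corollary 1).
- **Lower bounds.** Every algorithm has worst-case floor $\Omega(\delta\zeta_{\rm op}^2/(1-\lambda))$ (Theorem 2). With any symmetric aggregator on neighborhoods of size $\nu$, `BRED` has high-dimensional instances with a fixed point of error $\Omega((n_h/\nu)\delta\zeta_{\rm op}^2)$ (Proposition 1).

*Table 1.* Orders of known guarantees, with $p=1-\lambda$. Each row needs its own smallness condition on the attacker fraction $\delta$. The last row needs $\delta\le cp/\log n$, and its transient time needs $n\le d$ and fourth moments.

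| Method | Network | Error floor | Transient time |
|---|---|---|---|
| Robust gossip (Gaucher et al., 2025) | sparse | $\delta\zeta^2/p^2$ | – |
| `BRED-M` (Li et al., 2026) | sparse | $\delta\zeta^2/(1-q)^2$ | $n_h^2/p+n_h/p^2+\delta^2n_h^3/p^4$ |
| CAF (Allouah et al., 2025) | server | $\delta\zeta_{\rm op}^2$ | – |
| `SAF` (**this work**) | sparse | $\delta\zeta_{\rm op}^2\log n/p$ | $\tilde{\mathcal O}(n_h/p^2)$ |

### 1.1. Related Work

**Resilience on sparse networks.** He et al. (2022), Wu et al. (2023), Gaucher et al. (2025) and Li et al. (2026) apply robust rules within neighborhoods and obtain floors proportional to $\zeta^2$. Gaucher et al. tolerate $\delta$ of order $1-\lambda$, which is a logarithm more than we do. Gorbunov et al. (2022) split robust aggregation among fully connected peers, and Rangwala et al. (2025) use sketches to screen neighbors by distance. Our routing follows the idea of rate-limited random walks used by Augustine et al. (2025) for Byzantine agreement.

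**Spectral filtering and memory.** Spectral filters (Diakonikolas et al., 2017) give floors governed by $\zeta_{\rm op}$ at a server (Data & Diggavi, 2020; Allouah et al., 2025). Their connection with matrix multiplicative weights and regret is due to Dong et al. (2019) and Hopkins et al. (2020). Allen-Zhu et al. (2021) use history to detect attackers when the data are homogeneous. The closest relative of our filter is the online estimator of Kane et al. (2024), which loses a factor $\log T$ over $T$ steps. We avoid that loss by comparing with quadratic forms that are fixed before each step. This helps because our sketches and samples are fresh.

**Notations.** We write $\|\cdot\|$ for the Euclidean and operator norms and $\|\cdot\|_F$ for the Frobenius norm. A bar, or $\operatorname{avg}$, is an average over honest clients. The symbol $\lesssim$ hides absolute constants, and $\tilde{\mathcal O}$ also hides logarithms.

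## 2. Preliminaries

**Problem statement.** The honest set $\mathcal H$ is fixed and has size $n_h\ge n/2$. The objective is $f_{\mathcal H}=\operatorname{avg}_if_i$. In one *round*, a client may compute one stochastic gradient and send $d$ words over each incident edge. A word is a real number or $\mathcal O(\log(nd))$ bits.

Honest clients have distinct one-word names, which attackers can forge. Attackers collude, may tell different neighbors different things, and see all data and all coins tossed so far. They cannot predict future coins.

**Assumption 1** (network). *The network is an undirected multigraph. Each client has $r$ ports, one per incident edge, and the remaining ports are loops. At most $\delta r$ ports of an honest client lead to attackers. For distinct $i,j\in\mathcal H$, let $w_{ij}$ be the number of edges between them divided by $r$. Complete the diagonal so that $W=[w_{ij}]$ is doubly stochastic. Its second-largest eigenvalue magnitude is $\lambda<1$.*

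**Definition 1** (exposure). *Fix an integer $t$ with $\lambda^t\le1/(32n^2)$. The network has exposure at most $\alpha$ if, from every honest start, a $t$-step walk through uniformly random ports meets an attacker with probability at most $\alpha$.*

One may always take
$$t=\left\lceil\frac{\log(32n^2)}{1-\lambda}\right\rceil,\qquad\alpha=\delta t.\tag{1}$$
Clients know $n$, $t$, $\alpha$ and their own ports, and nothing else about the graph.

We use the polynomial-time filter $\mathrm{CAF}_m$ of Allouah et al. (2025), for which they prove the following. Given $N>2m$ vectors, let $S$ be any $N-m$ of them, with mean $\mu_S$ and covariance $\Sigma_S$. Then
$$\|\mathrm{CAF}_m-\mu_S\|^2\le\frac{6m}{N-m}\Big(1+\frac m{N-2m}\Big)^2\|\Sigma_S\|.\tag{2}$$
For $m=0$ we use the plain mean.

## 3. Methodology

Fix a number of iterations $T$ and a failure probability $\pi\in(0,1)$. Take an integer $\ell\ge4\log(4ndT/\pi)$, and set
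$$m=\lfloor16\alpha n+\tfrac12\rfloor\le32\alpha n,\qquad b=\lceil C_0(\ell d/n+\ell^3)\rceil,$$
where $C_0$ is a large absolute constant.

### 3.1. Virtual Links

Links are built once, from $32\ell n$ independent *layers*. In each layer a client holds $r$ packets, one per port. At each of $t$ steps it sends them out according to a fresh uniform permutation of its ports, which it records. A packet sent through a loop stays with the client. Each directed edge carries exactly one packet per layer and step, so attackers cannot cause congestion.

The *route* of client $i$ in a layer is the trajectory of its first packet. It is *clean* if it meets no attacker. The recorded permutations let a clean route be used again, in either direction, and attackers cannot alter what it carries.

The endpoint of every route sends back its name. Client $i$ groups its routes by reported name, and each group of at least $8\ell$ routes is a *link*. The message received on a link is the strict majority message of its routes. If there is none, or if it is malformed, a default is used.

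A link is *sound* if more than half of its routes are clean. A sound link always connects $i$ correctly to the honest client with that name. Clients do not know which links are sound.

### 3.2. Sketches

By adding dummy coordinates, assume that $d\ge2$ is a power of two. A *sketch* is the randomized Hadamard transform $G\in\mathbb R^{b\times d}$ (cf. Ailon & Chazelle, 2009) whose rows are $h^\top D/\sqrt b$. The $b$ vectors $h$ are independent uniform rows of the $\pm1$ Hadamard matrix. The diagonal matrix $D$ has $2\ell$-wise independent uniform signs.

A sketch is described by a *seed* of $\mathcal O(b)$ words. It satisfies $\mathbb E[G^\top G\mid D]=I$ and $\|G\|^2\le d$.

### 3.3. The Accumulating Filter

Consider a client with $N$ links. For a parameter $\Gamma>0$, let
$$\mathcal W=\Big\{v\in[0,1]^N:\sum_jv_j\ge N-m\Big\},\qquad\Psi(Q)=\Gamma\log\operatorname{tr}\exp(Q/\Gamma).$$
A *stage* stores weights $w\in\mathcal W$ and an $N\times N$ matrix $Q$, initially $w=\mathbf 1$ and $Q=0$. Its input is a matrix $Y\in\mathbb R^{b\times N}$, with one column per link, and a rough center $c\in\mathbb R^b$. With $R(v)=(Y-c\mathbf 1^\top)\operatorname{diag}(v)$, it computes
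$$\begin{aligned}w^+&=\arg\min_{v\in\mathcal W}\ m\,\Psi\big(Q+R(v)^\top R(v)\big)+\Gamma\|v-w\|^2,\\Q^+&=Q+R(w^+)^\top R(w^+),\qquad z=Yw^+/\langle\mathbf 1,w^+\rangle,\end{aligned}\tag{3}$$
and outputs $z$. The program is strongly convex, because $\Psi$ is convex and monotone and $v\mapsto R(v)^\top R(v)$ is convex in the semidefinite order.

The matrix $Q$ is never discounted. For a set of links with indicator $v$, the number $v^\top Qv$ is the total squared influence that the set has had so far. Keeping the top eigenvalue of $Q$ small thus restrains all coalitions at once. Each stage halves the squared error inherited from its center, so we chain $J=\lceil\log_2n\rceil$ stages.

### 3.4. The SAF Algorithm

**Algorithm 1** (`SAF`: Sketch, Accumulate, Filter)

Build the links. All honest clients start from the same $x^0$. For $k=0,\dots,T-1$, each honest client $i$ does the following.

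1. Average $M$ stochastic gradients at $x_i^k$ to get $g_i^k$, and set $a_i^k=x_i^k-\eta g_i^k$.
2. Draw a fresh sketch $G_i^k$ and send its seed along all routes. Answer every incoming seed $G$ with $Ga_i^k$. Collect the answers received on the links as the columns of $Y$.
3. Feed $Y$ to stages $1,\dots,J$. Stage 1 is centered at $\mathrm{CAF}_m(Y)$, and each later stage at the preceding output. Call the last output $z_i^k$.
4. Send $z_i^k$ and the seed of $G_i^k$ back along all routes that end at $i$.
5. From the pairs $(G,z)$ received on the links, compute
$$x_i^{k+1}=x_i^k+\mathrm{CAF}_{2m}\big(\{G^\top(z-Gx_i^k)\}\big).$$

In steps 2–3, each client estimates one short sketch of the honest mean $\bar a^k$. In steps 4–5, it assembles the full vector from everyone's estimates.

An iteration traverses the routes three times. Each traversal takes $t$ steps, with $32\ell n$ packets of $\mathcal O(b)$ words per edge and step. The communication of one iteration, and also the setup, therefore fits in
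$$M_0=\mathcal O\big(t\ell^2(1+\ell^2n/d)\big)\tag{4}$$
rounds.

## 4. Theoretical Analysis

### 4.1. Assumptions

**Assumption 2** (smoothness). *Each honest $f_i$ has an $L$-Lipschitz gradient, and $\Delta_0=f_{\mathcal H}(x^0)-\inf f_{\mathcal H}<\infty$.*

**Assumption 3** (noise). *Stochastic gradients are drawn independently, are unbiased, and satisfy $\mathbb E\|\nabla F_i(x;\varphi)-\nabla f_i(x)\|^4\le\sigma^4$.*

**Assumption 4** (heterogeneity). *There are $\zeta,\zeta_{\rm op}>0$ such that, for every $x$, the covariance matrix of $\{\nabla f_i(x)\}_{i\in\mathcal H}$ has trace at most $\zeta^2$ and operator norm at most $\zeta_{\rm op}^2$.*

The usual dissimilarity assumption implies Assumption 4 with $\zeta_{\rm op}=\zeta$. If the gradients form a regular simplex, then $\zeta_{\rm op}^2=\zeta^2/(n_h-1)$.

### 4.2. Convergence Results

Proofs are in Appendix B. We measure stationarity at the clients' own models:
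$$\mathrm{Err}=\frac1T\sum_{k<T}\operatorname{avg}_i\|\nabla f_{\mathcal H}(x_i^k)\|^2.$$

**Theorem 1** (convergence of `SAF`). *There is an absolute constant $c_0>0$ with the following property. Suppose that Assumptions 1–4 hold and that the exposure is at most $\alpha\le c_0$. Run Algorithm 1 for $T\ge\ell$ iterations with*
$$\eta=\frac1{4L},\qquad\Gamma=60\eta^2n\Big(\zeta_{\rm op}^2+\frac{\zeta^2}\ell+\frac{\sigma^2}M\Big).$$
*There is an event $\mathcal E$ of probability at least $1-\pi$, depending only on the honest permutations and seeds, such that for every attack*
$$\mathbb E[\mathrm{Err}\mid\mathcal E]\lesssim\underbrace{\frac{L\Delta_0}T+\frac{\sigma^2}{n_hM}}_{\text{attack-free terms}}+\underbrace{\frac\alpha T\Big(\zeta^2+\frac{\ell\sigma^2}M\Big)}_{\text{cost of gathering evidence}}+\underbrace{\alpha\zeta_{\rm op}^2}_{\text{error floor}}.$$

**Remark 1** (the floor). By (1), the theorem applies when $\delta\le c(1-\lambda)/\log n$, and the floor is then $\mathcal O(\delta\zeta_{\rm op}^2\log n/(1-\lambda))$. On expanders this improves on $\delta\zeta^2$ by a factor of up to order $n/\log n$. If $\zeta_{\rm op}\approx\zeta$, it loses a logarithm instead.

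**Remark 2** (bounded variance only). If only the variance of the noise is bounded by $\sigma^2$, the theorem holds with an additional term $\alpha\sigma^2/M$. The floor is unchanged.

**Corollary 1** (linear speedup and transient time). *In Theorem 1, take $\ell=\lceil4\log(4ndK/\pi)\rceil$ and put $\Delta=L\Delta_0+\alpha\zeta^2$. Choose $M=\max\{M_0,\lceil\sigma\sqrt{K/(n\Delta)}\rceil\}$ and $T=\lfloor K/(3M)\rfloor$. If $T\ge\ell$, then `SAF` uses at most $K$ rounds and*
$$\mathbb E[\mathrm{Err}\mid\mathcal E]\lesssim\sqrt{\frac{\Delta\sigma^2}{n_hK}}+\frac{\Delta M_0+\alpha\ell\sigma^2}K+\alpha\zeta_{\rm op}^2.$$
*Suppose also that $n\le d$, that $t$ is given by (1), and that $\Delta$ and $\sigma$ are positive constants. Then the first term dominates the second after $\tilde{\mathcal O}(n_h/(1-\lambda)^2)$ rounds.*

**Remark 3** (why the speedup survives). Independent noise vectors have a diagonal expected Gram matrix, even in one dimension. Over many iterations, attackers therefore cannot hide a common bias inside the noise. This is why the dominant term has no factor like $1+\kappa n_h$.

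### 4.3. Lower Bounds

Proofs are in Appendix C. The first result shows that only the logarithm in our floor could be removed.

**Theorem 2.** *Let $0<\delta\le p\le1/4$ be rational. For every algorithm, even one that knows the graph and communicates without limit, there is a noiseless quadratic instance satisfying Assumptions 1–4 with $1-\lambda\ge p$ on which $\mathrm{Err}\ge\delta\zeta_{\rm op}^2/(2p)$ with probability at least $1/2$.*

The second result shows that putting a better symmetric aggregator into `BRED` does not suffice. Call a rule *symmetric* if it commutes with isometries and ignores the order of its inputs. Such a rule maps the vertices of a regular simplex to their centroid, the only point fixed by all their symmetries. In `BRED`, client $i$ sends
$$x_i^k+q(x_i^k-x_i^{k-1})-\eta(g_i^k-qg_i^{k-1})$$
and applies the rule to the messages of its closed neighborhood. `BRED-M` uses a moving average of the gradients in place of $g_i^k$.

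**Proposition 1.** *Suppose that the graph is simple and that every honest closed neighborhood has $\nu$ members, exactly $\delta\nu\ge1$ of them attackers. Let $d\ge n_h+\nu$, $q\in[0,1)$ and $\eta\le1/L$. There are noiseless quadratic losses satisfying Assumptions 2–4 and a constant attack under which `BRED` and `BRED-M`, with any symmetric rule, have a fixed point with*
$$\|\nabla f_{\mathcal H}(\bar x)\|^2\ge\frac{n_h}{4\nu}\,\delta\zeta_{\rm op}^2.$$

## 5. Conclusion

Against fixed attackers with small exposure, a sparse network can have a dimension-free error floor and, with fourth moments, linear speedup. The traffic is nearly linear in $d+n$. The price is that clients relay packets and keep $\mathcal O(\log n)$ matrices of size about $n\times n$.

We have not optimized constants or run experiments. The factor $\log n$ in the floor and in the tolerated $\delta$ remains, and we do not claim that the transient time has the best dependence on $1-\lambda$.

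## A. Preliminaries

**Filtering an edited list.** Take $n_h$ vectors with mean $\mu$ and covariance $\Sigma$. Delete at most $m'$ of them and insert at most $m'$ arbitrary ones, where $m'\le n_h/10$. On the resulting list,
$$\|\mathrm{CAF}_{m'}-\mu\|^2\le26\,(m'/n_h)\,\|\Sigma\|.\tag{5}$$
To see this, choose the set $S$ in (2) among the surviving vectors, so that $|S|\ge n_h-2m'$. The coefficient in (2) is at most $9.8\,m'/n_h$, and $\|\Sigma_S\|\le1.25\|\Sigma\|$. By Cauchy–Schwarz, $\|\mu_S-\mu\|^2\le\frac{n_h-|S|}{|S|}\|\Sigma\|\le2.5(m'/n_h)\|\Sigma\|$. The triangle inequality gives (5).

**Matrix Chernoff bound** (Tropp, 2012, Theorem 1.1). Let $X_j$ be independent positive semidefinite $s\times s$ matrices with $\|X_j\|\le B_0$. Then
$$\Pr\Big(\Big\|\sum_jX_j\Big\|\ge y\Big)\le s\,e^{-y/B_0}\qquad\text{for }y\ge e^2\Big\|\sum_j\mathbb EX_j\Big\|.\tag{6}$$

## B. Convergence Analysis: Proof of Theorem 1 and Corollary 1

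### B.1. Proof Outline

We work under the hypotheses of Theorem 1, and drop the index $k$ when it is fixed.

**Links and sketches.** The first two lemmas describe the random choices.

**Lemma 1.** *With probability at least $1-2ne^{-\ell}$ over the permutations, the following holds for every attack. Each honest client has at most $m$ unsound links, and has sound links to all but at most $m$ honest clients.*

**Lemma 2.** *For a fixed $d\times s$ matrix $A$, with probability at least $1-(d+s)e^{-\ell}$,*
$$\|GA\|^2\le e^2\|A\|^2+2e\|A\|_F^2/\ell.$$
*The matrix $\Pi=\operatorname{avg}_iG_i^\top G_i$ satisfies $\Pr(\|\Pi\|>8)\le de^{-\ell}$, and $\mathbb E\|(\Pi-I)v\|^2\le2\|v\|^2/C_0$ for fixed $v$.*

Let $\mathcal E$ be the event that the conclusion of Lemma 1 holds and that $\|\Pi^k\|\le8$ for all $k<T$. Its probability is at least $1-(2n+Td)e^{-\ell}\ge1-\pi$.

Given $\mathcal E$, the seeds of iteration $k$ are still independent of the earlier history and of the current gradient samples. Their law has density at most $2$ with respect to the original one. So probabilities, and expectations of nonnegative functions of these seeds, at most double. Except in the proofs of Lemmas 1 and 2, all expectations below are conditional on $\mathcal E$.

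**Regret of a stage.** The next lemma is deterministic and is the core of the proof. Let $(w_k,Q_k)$ be the state of a stage before its $k$th input, and let $P_k=\exp(Q_k/\Gamma)/\operatorname{tr}\exp(Q_k/\Gamma)$.

**Lemma 3.** *Let $m\le N/50$, and let $S$ be a set of at least $N-m$ links. Let the inputs $(Y_k,c_k)$ and the targets $\mu_k\in\mathbb R^b$ be arbitrary. Let $V_k$ be $Y_k-\mu_k\mathbf 1^\top$ with the columns outside $S$ set to zero. Split $V_k=V_k'+V_k''$ in any way with $\|V_k'\|^2\le\Gamma$. Then, summing over any initial range of $k$,*
$$\begin{aligned}\sum_k\|z_k-\mu_k\|^2\le{}&\frac12\sum_k\|c_k-\mu_k\|^2+\frac{6m\Gamma\log(eN)}{N^2}\\&+\frac6{N^2}\sum_k\Big(\|V_kw_k\|^2+20m\langle P_k,V_k'^\top V_k'\rangle+5m\|V_k''\|_F^2\Big).\end{aligned}$$

Both $w_k$ and $P_k$ are determined before the $k$th input arrives.

**Aggregation error.** Define
$$D_k=\operatorname{avg}_i\|x_i^k-\bar x^k\|^2,\qquad\beta_i^k=z_i^k-G_i^k\bar a^k,\qquad\rho_k=D_k+\eta^2\Big(\zeta_{\rm op}^2+\frac{\sigma^2}{n_hM}\Big).$$

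**Lemma 4.** *For every honest $i$ and every $T'\le T$,*
$$\sum_{k<T'}\mathbb E\|\beta_i^k\|^2\lesssim\alpha\sum_{k<T'}\mathbb E\rho_k+\frac{\alpha\ell\Gamma}n.$$

**Lemma 5.** *There is an absolute constant $C$ such that, for every honest $j$,*
$$\mathbb E\|x_j^{k+1}-\bar a^k\|^2\le\tfrac1{18}\mathbb E\|x_j^k-\bar a^k\|^2+C\,\mathbb E\operatorname{avg}_i\|\beta_i^k\|^2.$$

By induction on $k$, these two lemmas also show that all iterates have finite second moments.

### B.2. Proof of Theorem 1 and Corollary 1

Let $\xi_i=g_i-\nabla f_i(x_i)$, so that $\mathbb E\|\bar\xi\|^2\le\sigma^2/(n_hM)$. Write $\bar g=\nabla f_{\mathcal H}(\bar x)+\theta+\bar\xi$. Smoothness gives $\eta^2\|\theta\|^2\le D_k/16$.

The new average is $\bar x^{k+1}=\bar x-\eta(\nabla f_{\mathcal H}(\bar x)+\varepsilon)$, where $\eta\varepsilon=\eta\theta+\eta\bar\xi-(\bar x^{k+1}-\bar a)$. Since $\eta\le1/L$,
$$f_{\mathcal H}(\bar x^{k+1})\le f_{\mathcal H}(\bar x)-\tfrac\eta2\|\nabla f_{\mathcal H}(\bar x)\|^2+\tfrac\eta2\|\varepsilon\|^2.$$
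Let $\mathcal L_k=2\eta(f_{\mathcal H}(\bar x^k)-\inf f_{\mathcal H})+3D_k$. Using $D_{k+1}+\|\bar x^{k+1}-\bar a\|^2=\operatorname{avg}_j\|x_j^{k+1}-\bar a\|^2$, we obtain
$$\mathcal L_{k+1}-\mathcal L_k\le-\eta^2\|\nabla f_{\mathcal H}(\bar x)\|^2-\tfrac{45}{16}D_k+3\eta^2\|\bar\xi\|^2+3\operatorname{avg}_j\|x_j^{k+1}-\bar a\|^2.$$
Moreover,
$$\operatorname{avg}_j\|x_j^k-\bar a\|^2=D_k+\eta^2\|\bar g\|^2\le\tfrac{19}{16}D_k+3\eta^2\|\nabla f_{\mathcal H}(\bar x)\|^2+3\eta^2\|\bar\xi\|^2.$$
Apply Lemma 5, sum over $k$, and then apply Lemma 4. For an absolute constant $C'$,
$$\sum_{k<T}\mathbb E\Big[\frac{\eta^2}2\|\nabla f_{\mathcal H}(\bar x^k)\|^2+2D_k\Big]\le2\eta\Delta_0+\frac{7T\eta^2\sigma^2}{2n_hM}+C'\alpha\Big(\sum_{k<T}\mathbb E\rho_k+\frac{\ell\Gamma}n\Big).$$
If $C'c_0\le1$, the terms $D_k$ inside $\rho_k$ are absorbed and leave at least $D_k$ on the left. Also,
$$\operatorname{avg}_i\|\nabla f_{\mathcal H}(x_i^k)\|^2\le2\|\nabla f_{\mathcal H}(\bar x^k)\|^2+D_k/(8\eta^2).$$
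Divide by $\eta^2T$, insert the value of $\Gamma$, and use $\ell\le T$. This proves Theorem 1.

For Corollary 1, the number of rounds is at most $M_0+T(M+M_0)\le3TM\le K$. Since $T\ge K/(6M)$, substituting $M$ gives the bound. The first term dominates when $K\gtrsim n_h(M_0+\ell)^2$, up to constants depending on $\Delta$ and $\sigma$. By (1) and (4), $M_0=\tilde{\mathcal O}(1/(1-\lambda))$ when $n\le d$. ∎

### B.3. Proof of the Supporting Lemmas

**Proof of Lemma 1.** Fix an honest client. Until it meets an attacker, each of its routes follows the Markov chain $W$. After $t$ steps this chain is within total variation distance $\frac12\sqrt n\,\lambda^t\le1/(64n)$ of uniform.

Independently across layers, we can therefore couple each route with a uniform *ideal endpoint* in $\mathcal H$, so that with probability at least $1-\alpha-1/(64n)$ the route is clean and ends there. Call the other routes *bad*, and let $X$ be their number. Chernoff bounds give two facts.

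- With probability at least $1-e^{-\ell}$, we have $X\le2\mathbb EX+\ell\le64\alpha\ell n+2\ell$.
- With probability at least $1-ne^{-4\ell}$, every honest client is the ideal endpoint of at least $16\ell$ routes.

Assume both. An unsound link contains at least $4\ell$ bad routes, so there are at most $X/(4\ell)$ such links. An honest client $j$ can lack a sound link only if at least $8\ell$ bad routes have ideal endpoint $j$, or at least $8\ell$ bad routes report the name $j$. This also happens for at most $X/(4\ell)$ clients.

Both counts are integers not exceeding $16\alpha n+\frac12$, so they are at most $m$. A union bound over clients finishes the proof. ∎

**Proof of Lemma 2.** For each Hadamard row $h$, Khintchine's inequality gives $\mathbb E\|A^\top Dh\|^{2\ell}\le(2\ell\|A\|_F^2)^\ell$. The left side involves a polynomial of degree $2\ell$ in the signs, so $2\ell$-wise independence suffices. By Markov's inequality, all $d$ rows satisfy $\|A^\top Dh\|^2\le2e\ell\|A\|_F^2$ with probability at least $1-de^{-\ell}$.

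Fix such a $D$. Then $A^\top G^\top GA$ has mean $A^\top A$ and is a sum of $b$ independent positive semidefinite terms, each of norm at most $2e\ell\|A\|_F^2/b$. Since $b\ge\ell^3$, (6) gives the first claim.

Given all signs, $\Pi$ is an average of $n_hb$ independent matrices $yy^\top$ with $\|y\|^2=d$ and $\mathbb Eyy^\top=I$. We have $d/(n_hb)\le2/(C_0\ell)$, so (6) gives the tail bound. Finally, $\mathbb E\|(\Pi-I)v\|^2=(d-1)\|v\|^2/(n_hb)$. ∎

**Proof of Lemma 3.** Let $u\in\mathcal W$ be the indicator of $S$. Put
$$\phi_k(v)=\Psi\big(Q_k+R_k(v)^\top R_k(v)\big)-\Psi(Q_k),\qquad d_k=w_{k+1}-w_k.$$

*Step 1: the influence of the links outside $S$.* Strong convexity in (3) gives
$$m\phi_k(w_{k+1})+\Gamma\|d_k\|^2\le m\phi_k(u)+\Gamma\|u-w_k\|^2-\Gamma\|u-w_{k+1}\|^2.$$
Let $Q$ be the final matrix. The terms $\phi_k(w_{k+1})$ telescope to $\Psi(Q)-\Gamma\log N$. The vectors $r_k=R_k(w_{k+1})(\mathbf 1-u)$ satisfy
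$$\sum_k\|r_k\|^2=(\mathbf 1-u)^\top Q(\mathbf 1-u)\le m\|Q\|\le m\Psi(Q).$$
Since $\|u-w_0\|^2\le m$, summing yields
$$\sum_k\big(\|r_k\|^2+\Gamma\|d_k\|^2\big)\le m\sum_k\phi_k(u)+m\Gamma\log(eN).\tag{7}$$

*Step 2: the loss of $u$.* We have $R_k(u)=V_k'+V_k''-(c_k-\mu_k)u^\top$. With $H=V_k'^\top V_k'$, this gives
$$R_k(u)^\top R_k(u)\preceq3H+3\big(\|V_k''\|_F^2+N\|c_k-\mu_k\|^2\big)I.$$
Because $0\preceq H\preceq\Gamma I$, we have $\exp(3H/\Gamma)\preceq I+20H/\Gamma$. The Golden–Thompson inequality $\operatorname{tr}e^{X+Y}\le\operatorname{tr}(e^Xe^Y)$ then shows that $\Psi(Q_k+3H)-\Psi(Q_k)\le20\langle P_k,H\rangle$. Hence
$$\phi_k(u)\le20\langle P_k,V_k'^\top V_k'\rangle+3\|V_k''\|_F^2+3N\|c_k-\mu_k\|^2.\tag{8}$$

*Step 3: the error.* Separate the links inside and outside $S$ in the definition of $z_k$:
$$\langle\mathbf 1,w_{k+1}\rangle(z_k-\mu_k)=V_kw_k+V_k'd_k+V_k''d_k+r_k+\langle\mathbf 1-u,w_{k+1}\rangle(c_k-\mu_k).$$
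Since $\|d_k\|^2\le\|d_k\|_1\le2m$,
$$(N-m)^2\|z_k-\mu_k\|^2\le5\big(\|V_kw_k\|^2+\Gamma\|d_k\|^2+2m\|V_k''\|_F^2+\|r_k\|^2+m^2\|c_k-\mu_k\|^2\big).$$
Sum over $k$ and insert (7) and (8). The coefficient of $\sum_k\|c_k-\mu_k\|^2$ is at most $20mN/(N-m)^2\le\frac12$, and $5/(N-m)^2\le6/N^2$. ∎

**Proof of Lemma 4.** For small $c_0$, Lemma 1 gives $n/3\le N\le2n$ and $m\le N/50$. Let $\mathbb E_k$ denote expectation given the history before iteration $k$, and put $\sigma_M^2=\sigma^2/M$. For a matrix $X$ with columns indexed by $\mathcal H$, let $X^\circ$ be $X$ with its mean column subtracted from every column. This is right multiplication by an orthogonal projector.

*Step 1: splitting the honest vectors.* Let $A=[a_j]^\circ$, $Z=[\nabla f_j(\bar x)]^\circ$ and $\Xi=[\xi_j]$. Let $\chi$ be the indicator of the event $\|\Xi\|_F^2\le2n_h\sigma_M^2$. Then $A=B+B'$, where
$$B=-\eta(Z+\chi\Xi^\circ),\qquad B'=\big[x_j-\bar x-\eta(\nabla f_j(x_j)-\nabla f_j(\bar x))\big]^\circ-\eta(1-\chi)\Xi^\circ.$$
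By Assumption 4,
$$\|B\|^2\le2\eta^2n(\zeta_{\rm op}^2+2\sigma_M^2),\qquad\|B\|_F^2\le2\eta^2n(\zeta^2+2\sigma_M^2).\tag{9}$$
The $\xi_j$ are independent and centered, so $\mathbb E_k[\chi\Xi^\top\Xi]\preceq\mathbb E_k[\Xi^\top\Xi]\preceq\sigma_M^2I$.

Expanding the fourth power of a mini-batch mean gives $\mathbb E_k\|\xi_j\|^4\le3\sigma_M^4$. Thus $X=\|\Xi\|_F^2$ has mean at most $n_h\sigma_M^2$ and variance at most $3n_h\sigma_M^4$. When $\chi=0$, we have $X\le2(X-\mathbb E_kX)^2/(n_h\sigma_M^2)$. Therefore
$$\mathbb E_k\big[(1-\chi)\|\Xi\|_F^2\big]\le6\sigma_M^2.\tag{10}$$
Together with smoothness, these bounds give
$$\|\mathbb E_kB^\top B\|\lesssim n\rho_k,\qquad\mathbb E_k\|B'\|_F^2\lesssim n\rho_k,\qquad\|\mathbb E_kA^\top A\|\lesssim n\rho_k.\tag{11}$$

*Step 2: one stage.* Let $G=G_i^k$. Apply Lemma 3 with $S$ the sound links of client $i$ and with $\mu_k=G\bar a$. Then $V_k=GAU$, where the $0/1$ matrix $U$ matches honest clients to their sound links and has norm at most $1$.

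Set $V_k'=GBU$ if $\|GB\|^2\le\Gamma$, and $V_k'=0$ otherwise. By (9) and Lemma 2, given $B$, the second case has probability at most $2(d+n)e^{-\ell}\le1/(nd)$.

The quantities $w_k$ and $P_k$ are fixed under $\mathbb E_k$. The sketch $G$ is independent of the current noise, and $\mathbb E_kG^\top G\preceq2I$. We also have $A\mathbf 1=0$ and $\|Uw_k-\mathbf 1\|^2\le2m$. So (11) gives
$$\begin{aligned}\mathbb E_k\|V_kw_k\|^2&\le2\,\mathbb E_k\|A(Uw_k-\mathbf 1)\|^2\lesssim mn\rho_k,\\\mathbb E_k\langle P_k,V_k'^\top V_k'\rangle&\le2\|\mathbb E_kB^\top B\|\lesssim n\rho_k,\\\mathbb E_k\|V_k''\|_F^2&\le4\,\mathbb E_k\|B'\|_F^2+\tfrac2n\,\mathbb E_k\|B\|_F^2\lesssim n\rho_k.\end{aligned}$$
The last line uses $\|G\|^2\le d$.

Let $E_s$ be the expected total squared error of stage $s$ over $k<T'$. Since $m\le32\alpha n$ and $\log(eN)\le\ell$, Lemma 3 gives
$$E_s\le\tfrac12E_{s-1}+\mathcal O\Big(\alpha\sum_{k<T'}\mathbb E\rho_k+\frac{\alpha\ell\Gamma}n\Big).$$

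*Step 3: the chain.* The first center is $\mathrm{CAF}_m(Y)$. By (5) and (11), its error satisfies
$$E_0\lesssim\frac\alpha n\sum_{k<T'}\mathbb E\|G_i^kA^k\|_F^2\lesssim\alpha n\sum_{k<T'}\mathbb E\rho_k.$$
Since $2^{-J}\le1/n$, the lemma follows.

Fourth moments were used only in (10). With bounded variance alone, its right side becomes $n_h\sigma_M^2$, which proves Remark 2. ∎

**Proof of Lemma 5.** Put $v=\bar a-x_j$, $\beta^2=\operatorname{avg}_i\|\beta_i\|^2$ and $\gamma^2=\max_i\|G_iv\|^2$. A sound link to $i$ contributes the vector $G_i^\top(G_iv+\beta_i)$ to the list of client $j$.

Define $\tilde\beta_i$ by setting the $m$ largest of the $\beta_i$ to zero, so that $\|\tilde\beta_i\|^2\le n_h\beta^2/(m+1)$. The list of client $j$ arises from the vectors
$$y_i=G_i^\top(G_iv+\tilde\beta_i),\qquad i\in\mathcal H,$$
by at most $2m$ deletions and $2m$ insertions. For every unit vector $\omega$,
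$$\operatorname{avg}_i\langle\omega,y_i\rangle^2\le\operatorname{avg}_i\|G_i\omega\|^2\cdot\max_i\|G_iv+\tilde\beta_i\|^2\le16\Big(\gamma^2+\frac{n_h\beta^2}{m+1}\Big).$$
By (5), the output of $\mathrm{CAF}_{2m}$ is thus within squared distance $\mathcal O(\alpha\gamma^2+\beta^2)$ of $\bar y$.

Next, $\bar y=\Pi v+\operatorname{avg}_iG_i^\top\tilde\beta_i$. By Cauchy–Schwarz, the last term has squared norm at most $\|\Pi\|\beta^2\le8\beta^2$. Hence
$$\|x_j^{k+1}-\bar a\|^2\lesssim\|(\Pi-I)v\|^2+\alpha\gamma^2+\beta^2.$$
The vector $v$ is independent of the current seeds. Lemma 2, a union bound over $i$, and the bound $\gamma^2\le d\|v\|^2$ give $\mathbb E\gamma^2\lesssim\mathbb E\|v\|^2$. The first two terms therefore have expectation $\mathcal O(1/C_0+\alpha)\,\mathbb E\|v\|^2$. Take $C_0$ large and $c_0$ small. ∎

## C. Proof of Theorem 2 and Proposition 1

**Proof of Theorem 2.** We adapt the indistinguishability argument of Karimireddy et al. (2022). Let $\theta=\delta/p\le1$. Take disjoint sets $A$, $S_+$, $S_-$ of integer sizes $a$, $\theta a$, $\theta a$. Assign the following weights to pairs of distinct clients:

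- $1/(4a)$ within $A$;
- $1/(4\theta a)$ within each of $S_+$ and $S_-$;
- $p/a$ between $A$ and each of $S_+$ and $S_-$.

The weights are rational and sum to at most $3/4$ at every client, so they define a multigraph as in Assumption 1.

In instance $\pm$, the honest set is $A\cup S_\pm$. Each client in $A$ has attacker weight $\delta$, and the other honest clients have none. The nonzero eigenvalues of $I-W$ are among $\frac14+\delta$, $\frac14+p$ and $\delta+p$. They lie in $[p,\frac12]$, so $1-\lambda\ge p$.

Let $f_i(x)=\frac12\|x-y_ie_1\|^2$, where $y_i=0$ on $A$ and $y_i=\pm\zeta_{\rm op}(1+\theta)/\sqrt\theta$ on $S_\pm$. In instance $\pm$, the honest $y_i$ have variance $\zeta_{\rm op}^2$ and mean $\pm\sqrt\theta\,\zeta_{\rm op}$. The attackers follow the algorithm with these losses, so the two executions coincide.

At any $x$, the squared gradient norms in the two instances sum to at least $2\theta\zeta_{\rm op}^2$. The set $A$ is at least half of each honest set, so the two values of $\mathrm{Err}$ sum to at least $\theta\zeta_{\rm op}^2$ in every execution. For one of the instances, $\mathrm{Err}\ge\theta\zeta_{\rm op}^2/2$ therefore holds with probability at least $1/2$. ∎

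**Proof of Proposition 1.** Let $h=(1-\delta)\nu$ and $\eta'=\eta(1-q)$. Let $\{e_j\}_{j\in\mathcal H}$ and $u$ be orthonormal. We construct a state in which each honest client $j$ sends $e_j$.

The $h$ honest messages seen by client $i$ form a regular simplex of side $\sqrt2$. Call its centroid $c_i$. In a regular simplex with $\nu$ vertices and this side, the centroid lies perpendicularly above the centroid of any $h$-vertex face, at a height $\gamma$ with
$$\gamma^2=\frac1h-\frac1\nu\ge\frac\delta\nu.$$
Since $d\ge n_h+\nu$, the attackers can complete the view of every honest client to such a simplex, always with the height in direction $u$. The rule then returns $x_i=c_i+\gamma u$.

Define $g_i=(x_i-e_i)/\eta'$ and $f_i(x)=\langle g_i,x\rangle+\frac L2\|x-x_i\|^2$. With constant model $x_i$ and constant gradient or momentum $g_i$, client $i$ sends $x_i-\eta'g_i=e_i$. So this state is a fixed point.

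The matrix $P$ that averages over honest closed neighborhoods is symmetric and doubly stochastic. Hence $\nabla f_{\mathcal H}(\bar x)=\bar g=\gamma u/\eta'$.

At every $x$, the centered honest gradients, written in the basis $\{e_j\}$, are the centered columns of $((1-\eta'L)P-I)/\eta'$. This matrix has norm at most $2/\eta'$, so Assumption 4 holds with $\zeta_{\rm op}^2=4/(\eta'^2n_h)$ and $\zeta^2=4/\eta'^2$. Therefore
$$\|\nabla f_{\mathcal H}(\bar x)\|^2=\frac{\gamma^2}{\eta'^2}\ge\frac{n_h}{4\nu}\,\delta\zeta_{\rm op}^2.\qquad∎$$
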